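\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A Convex View of Spectrally Robust Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Sharan, Zhang and Valiant showed that the second Laplacian eigenvector of a
dataset's neighborhood graph is robust to adversarial perturbations, with a bound
determined by the spectra of a sparser and a denser graph. We give a simpler proof,
which compares the clean and perturbed eigenvectors directly. The segment joining one
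to the negative of the other crosses a hyperplane on which the eigengap applies, and
convexity forces the crossing point to be near the origin. This single observation
yields the theorem, with constant $2$ in place of $2\sqrt2$. It also yields the
generalization to $k$ features, with the two sets of features aligned by an orthogonal
matrix rather than merely an invertible one.
\end{abstract}

\section{Introduction}

A model that is accurate on natural data can often be fooled by moving its input a very
short distance \citep{szegedy,goodfellow}. One response is to look for a representation
of the data that an adversary cannot move very far, and to train a classifier on top of
it. \citet{garg} proposed such a representation: connect nearby datapoints, and use the
low eigenvectors of the resulting graph Laplacian as features.

Why should these features be stable? An adversary who moves every point may add or
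delete a great many edges, so the Laplacian itself can change substantially. The main
theorem of \citet{garg} shows that two quantities are nevertheless enough to control
the feature: an eigengap, and the growth of the second eigenvalue as the connection
threshold is raised. Our aim is to explain this theorem as simply as possible. We will
see that it can be read off from one point on one line segment.

\subsection{Robustness to Adversarial Perturbations}

Fix a metric $\dist$ on $\R^d$. A dataset is a tuple $X=(x_1,\dots,x_n)$ of points of
$\R^d$, and we put $\dist(X,X')=\max_i\dist(x_i,x_i')$. A feature $F$ assigns to each
dataset a vector $F(X)\in\R^n$, with one value per point. We write $\norm{\cdot}$ for
the Euclidean norm, whatever the metric on the data.

\begin{definition}[\citealp{garg}]\label{def:robust}
A feature $F$ is $(\eps,\delta)$ \emph{robust} at $X$ if $\dist(X,X')\le\eps$ implies
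$\norm{F(X)-F(X')}\le\delta$.
\end{definition}

Constant features are excluded by asking that $F(X)$ be a unit vector with mean zero.
Since an eigenvector has no preferred sign, the guarantees for spectral features allow
$F(X)$ to be replaced by $-F(X)$.

\subsection{Summary of Results}

In Section~\ref{s:features}, we state the main theorem of \citet{garg} (their
Theorem~1) and its version for several features (their Theorem~2), each in a slightly
stronger form and with no added hypotheses. We also describe the idea of the proof, and
note that it applies to weighted graphs. Complete proofs are in the appendix, and use
only the textbook facts recalled in Section~\ref{s:background} and the singular value
decomposition.

\subsection{Shortcomings and Future Work}

Our contribution is the argument; the gain in the constant is modest, and can also be
obtained from the earlier proof by adding angles instead of distances. The constant $2$
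is the best possible given the information our proof uses, but we do not claim that it
is optimal for neighborhood graphs. We treat only the un-normalized Laplacian, as do the
original theorems. A version for the normalized Laplacian would be interesting, but its
quadratic form is not monotone in the edge set. We do not revisit the results of
\citet{garg} on new test points, lower bounds, or concentric spheres.

\subsection{Related Work}

The closest work is the original proof of \citet{garg}, and we know of no later proof of
their theorem. It begins by trapping every perturbed graph between a sparser and a
denser graph. We keep this step, and reprove it as Lemma~\ref{lem:sandwich}. Their proof
then expands a feature along an eigenvector of the sparser graph, solves for the size of
the remainder, and converts that estimate into a distance up to sign. This is done for
both the clean and the perturbed feature, and the results are combined by the triangle
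inequality. For $k$ features, a case distinction and a rank argument are also needed to
produce an invertible alignment matrix. Our proof dispenses with the expansion, the
conversion, the triangle inequality and the cases.

The estimate obtained from that expansion is a classical one, going back to
\citet{eckart}; see \citet{liu} for subspace versions. Recently, \citet{ageev} proved
stability bounds for Laplacian eigenspaces of noisy samples from a manifold. They too
trap the graph between two others, compare each eigenspace with that of the sparser
graph, and apply the triangle inequality.

The tools we use are standard. Choosing a combination of trial vectors that is
orthogonal to the lowest eigenvectors is the usual step in proving the Courant--Fischer
theorem \citep{horn}. What we add is to take a \emph{convex} combination of one feature
and the negative of the other, whose length then controls the distance between the two.
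To align several features we use principal vectors \citep{bjorck}, as in the solution of
the orthogonal Procrustes problem \citep{schonemann}.

\subsection{Background: Spectral Graph Theory}\label{s:background}

The Laplacian of a graph on $\{1,\dots,n\}$ with edge weights $a_{ij}\ge0$ is the
symmetric matrix $L$ with
\begin{equation}\label{eq:form}
z^TLz=\sum_{i<j}a_{ij}(z_i-z_j)^2 .
\end{equation}
For an unweighted graph, $a_{ij}$ is $1$ on edges and $0$ elsewhere. Let
$0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$, with orthonormal
eigenvectors $v_1,\dots,v_n$. We always take $v_1$ to be constant, so that
$v_2,\dots,v_n$ lie in
\[
H=\{z\in\R^n: z_1+\dots+z_n=0\}.
\]
Any remaining ties may be broken arbitrarily. Rayleigh's principle says that
$z^TLz\ge\lambda_j\norm z^2$ if $z$ is orthogonal to $v_1,\dots,v_{j-1}$, and that
$z^TLz\le\lambda_j\norm z^2$ if $z$ is in the span of $v_1,\dots,v_j$. The
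Courant--Fischer theorem \citep[Theorem~4.2.6]{horn} says that
\begin{equation}\label{eq:minmax}
\lambda_j=\min_{\dim S=j}\ \max_{z\in S,\ \norm z=1} z^TLz .
\end{equation}

\section{Robust Features}\label{s:features}

We first recall the construction of \citet{garg}. Fix a threshold $T>0$ and an attack
radius $\eps>0$. For a dataset $X$, the graph $G(X)$ on $\{1,\dots,n\}$ joins $i\ne j$
whenever $\dist(x_i,x_j)\le T$. Its Laplacian, eigenvalues and eigenvectors are denoted
by $L(X)$, $\lambda_j(X)$ and $v_j(X)$, and the feature is $F(X)=v_2(X)$.

The bound involves two more graphs on the clean dataset $X$: the graph $G^-$ with
threshold $T-2\eps$, and the graph $G^+$ with threshold $T+2\eps$. We write $L^\pm$,
$\lambda_j^\pm$ and $v_j^\pm$ for their Laplacians, eigenvalues and eigenvectors. As in
the original statements, a bound asserts nothing when its denominator is zero, so we
take the denominators below to be positive.

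\begin{restatable}{theorem}{thmone}\label{thm:one}
If $\dist(X,X')\le\eps$, then
\[
\min\bigl(\norm{F(X)-F(X')},\ \norm{F(X)+F(X')}\bigr)
\le 2\sqrt{\frac{\lambda_2^+-\lambda_2^-}{\lambda_3^--\lambda_2^-}} .
\]
\end{restatable}

This is Theorem~1 of \citet{garg}, with $2$ in place of $2\sqrt2$. The proof also
identifies a sign that works. If every feature is oriented to have nonnegative inner
product with $v_2^-$, then $F$ is robust at $X$ in the sense of
Definition~\ref{def:robust}, with $\delta$ equal to the bound above.

The idea of the proof is shown in Figure~\ref{fig:chord}. Measure the energy of a vector
$z\in H$ by $q(z)=z^TL^-z-\lambda_2^-\norm z^2$. Both features $u=F(X)$ and $v=F(X')$
have low energy. Since $q$ is even and convex, so does every point on the segment from
$u$ to $-v$. With the orientation above, this segment contains a point orthogonal to
$v_2^-$, and the eigengap allows such a point to have low energy only if it is short.
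But a chord of the unit sphere that passes near the origin has nearly antipodal ends, so
$u$ is close to $v$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.9]
\fill[gray!18] (-1.5,-0.45) rectangle (1.5,0.45);
\draw[->,gray] (-1.5,0) -- (1.65,0) node[right,black] {$v_2^-$};
\draw[dashed] (0,-1.12) -- (0,1.12);
\draw (0,0) circle (1);
\draw[thick] (24:1) -- (168:1);
\fill (24:1) circle (0.025) node[right] {$u$};
\fill (-12:1) circle (0.025) node[right] {$v$};
\fill (168:1) circle (0.025) node[left] {$-v$};
\fill (0,0.311) circle (0.025) node[below right] {$z$};
\end{tikzpicture}
\caption{The low-energy region (shaded) is convex, and is thin in the directions
orthogonal to $v_2^-$. The segment from $u$ to $-v$ stays inside it, and so passes close
to the origin.}
\label{fig:chord}
\end{figure}

A two-dimensional example shows that this reasoning wastes nothing. For
$0\le\theta\le\pi/4$, consider the unit vectors
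$u,v=(\cos\theta)\,v_2^-\pm(\sin\theta)\,v_3^-$. Each has energy
$(\lambda_3^--\lambda_2^-)\sin^2\theta$, and their distance up to sign is $2\sin\theta$.
Thus the constant $2$ cannot be lowered using only a bound on the two energies.

The same picture handles several features at once. For $1\le k\le n-2$, let
$F_X(x_i)\in\R^k$ be the column vector listing the $i$th entries of
$v_2(X),\dots,v_{k+1}(X)$.

\begin{restatable}{theorem}{thmmany}\label{thm:many}
If $\dist(X,X')\le\eps$, then some $k\times k$ orthogonal matrix $M$ satisfies
\[
\sqrt{\sum_{i=1}^n\norm{MF_X(x_i)-F_{X'}(x_i')}^2}
\le 2\sqrt k\,\sqrt{\frac{\lambda_{k+1}^+-\lambda_2^-}{\lambda_{k+2}^--\lambda_2^-}} .
\]
\end{restatable}

Theorem~2 of \citet{garg} has $2\sqrt{2k}$ in place of $2\sqrt k$, and asks only that
$M$ be invertible. An orthogonal $M$ preserves distances between feature vectors, and
hence also the margin of a linear classifier.

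\subsection{Extending the Bounds to Weighted Graphs}

Suppose that the pair $\{i,j\}$ instead receives weight $\eta(\dist(x_i,x_j))$, for a
nonincreasing function $\eta:\R\to[0,\infty)$. Give it weight
$\eta(\dist(x_i,x_j)+2\eps)$ in $G^-$ and $\eta(\dist(x_i,x_j)-2\eps)$ in $G^+$. The
weight of the pair in any perturbed graph lies between these two values. This ordering
is the only property of the construction that we use, so both theorems hold with the
same proofs.

\section{Conclusion}

We gave a direct proof that spectral features are robust. The clean and perturbed
features lie in a common symmetric convex set, and the eigengap makes that set thin. One
segment inside the set then bounds the distance between them, both for a single feature
and for many.

\section*{Proof of Theorems \ref{thm:one} and \ref{thm:many}}

For $z\in H$, put
\[
q(z)=z^TL^-z-\lambda_2^-\norm z^2 .
\]
By Rayleigh's principle, $q$ is a nonnegative quadratic form on $H$, and is therefore
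convex. We begin by checking that features have low energy.

\begin{lemma}\label{lem:sandwich}
If $\dist(X,Y)\le\eps$, then $q(u)\le\lambda_{k+1}^+-\lambda_2^-$ for every unit vector
$u$ in the span of $v_2(Y),\dots,v_{k+1}(Y)$.
\end{lemma}

\begin{proof}
Passing from $X$ to $Y$ changes each pairwise distance by at most $2\eps$, so
$G^-\subseteq G(Y)\subseteq G^+$. By \eqref{eq:form}, the three Laplacian forms are
ordered in the same way, and by \eqref{eq:minmax}, so are their eigenvalues. Hence
$u^TL^-u\le u^TL(Y)u\le\lambda_{k+1}(Y)\le\lambda_{k+1}^+$.
\end{proof}

\thmone*

\begin{proof}
Choose the signs of $u=\pm F(X)$ and $v=\pm F(X')$ so that both have nonnegative inner
product with $v_2^-$. Then the segment from $u$ to $-v$ contains a point $z\in H$
orthogonal to $v_2^-$. Rayleigh's principle, convexity, and Lemma~\ref{lem:sandwich}
with $k=1$ give, in turn,
\[
(\lambda_3^--\lambda_2^-)\norm z^2\ \le\ q(z)\ \le\ \max\bigl(q(u),q(-v)\bigr)
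\ \le\ \lambda_2^+-\lambda_2^- .
\]
Since $\norm u=\norm{-v}$, the point of the segment closest to the origin is its
midpoint $(u-v)/2$. So $\norm{u-v}\le2\norm z$, and the theorem follows.
\end{proof}

\thmmany*

\begin{proof}
Let $U$ be the $n\times k$ matrix with columns $v_2(X),\dots,v_{k+1}(X)$, and let $V$ be
the corresponding matrix for $X'$. Denote their column spaces by $S$ and $S'$, and put
$\delta=2\sqrt{(\lambda_{k+1}^+-\lambda_2^-)/(\lambda_{k+2}^--\lambda_2^-)}$.

We first show that each unit vector $v\in S'$ is within $\delta$ of a unit vector
$u\in S$. Requiring $s-tv$ to be orthogonal to $v_2^-,\dots,v_{k+1}^-$ imposes $k$
homogeneous linear equations on the $(k+1)$-dimensional space of pairs
$(s,t)\in S\times\R$. Take a nonzero solution, scaled so that $t\ge0$ and $\norm s+t=1$,
and write $s=(1-t)u$ with $u\in S$ a unit vector. Then $z=s-tv$ lies on the segment from
$u$ to $-v$, and exactly as before,
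\[
(\lambda_{k+2}^--\lambda_2^-)\norm z^2\ \le\ q(z)\ \le\ \max\bigl(q(u),q(-v)\bigr)
\ \le\ \lambda_{k+1}^+-\lambda_2^- .
\]
Thus $\norm{u-v}\le2\norm z\le\delta$.

Now take a singular value decomposition $U^TV=A\Sigma B^T$, where $A$ and $B$ are
orthogonal and $\Sigma$ is diagonal with entries $\sigma_j\ge0$. The columns $a_j$ of
$UA$ and $b_j$ of $VB$ form orthonormal bases of $S$ and $S'$, and $(UA)^T(VB)=\Sigma$.
So the projection of $b_j$ onto $S$ is $\sigma_ja_j$, which makes $a_j$ a closest unit
vector of $S$ to $b_j$. By the previous paragraph, $\norm{a_j-b_j}\le\delta$. Setting
$M=BA^T$ and writing $\norm{\cdot}_F$ for the Frobenius norm, we obtain
\[
\sum_{i=1}^n\norm{MF_X(x_i)-F_{X'}(x_i')}^2
=\norm{UAB^T-V}_F^2=\norm{UA-VB}_F^2\le k\delta^2 . \qedhere
\]
\end{proof}

\end{document}
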